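# Persistent orbits of stochastic replicator dynamics in zero-sum games and their Hausdorff dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engel and Piliouras showed that payoff noise drives replicator dynamics in a zero-sum game to the boundary, and that every stationary distribution sits on pure strategy profiles. We fix the realization of the noise first and ask which initial conditions keep mixing forever. We prove that such initial conditions exist precisely when an explicit noise-dependent equilibrium is fully mixed. Their time averages converge to it, and they carry an invariant measure of the stochastic flow whose marginal is a product of Dirichlet laws. Above an explicit noise level there is at most one of them. For weak noise, in every game whose unique equilibrium is fully mixed, they form a random set whose Hausdorff dimension is less than that of the strategy space, but converges to it as the noise vanishes.

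## 1. Introduction

In a zero-sum game with a unique, fully mixed Nash equilibrium, every interior orbit of the replicator equation stays away from the boundary and averages to the equilibrium. Engel and Piliouras [14] showed that arbitrarily weak payoff noise destroys this picture. From any given initial condition the players almost surely approach the boundary, and all stationary distributions are carried by the corners.

These statements concern initial conditions chosen independently of the noise. But one realization of the noise moves all initial conditions at once, and there are uncountably many of them. This suggests the following questions.

*For a typical realization of the noise, does any orbit keep mixing forever? If so, how many do, and what do they retain of the Nash equilibrium?*

**Our results.** We answer these questions for the payoff-noise model of [14], with any number of strategies (Theorem 4.2). Persistent orbits exist if and only if the solution $(\bar p,\bar q)$ of an explicit linear system is fully mixed. The flow then has an interior invariant measure with marginal $\mathrm{Dir}(2\bar p)\otimes\mathrm{Dir}(2\bar q)$. It depends on the future of the noise, so the Markov semigroup does not detect it.

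For strong noise the persistent orbit is unique, and we classify all invariant measures of the flow. For weak noise the measure has Hausdorff dimension exactly $d-\kappa/\lambda$. Here $d$ is the dimension of the strategy space, $\kappa$ is an explicit rate of volume growth, and $\lambda$ is the top Lyapunov exponent. We prove that $\kappa/\lambda\to0$ as the noise vanishes. Thus weak noise removes almost all the mixed orbits of the deterministic system, yet leaves a set of nearly full dimension.

## 2. Related Work

**Stochastic replicator dynamics.** The model goes back to Foster and Young [16]; see also [22]. Cauvin, Legacci and Mertikopoulos [10] proved that noisy regularized learning returns near pure strategies in every game. Bakhtin, Raquépas and Young [3] classified the statistics of degenerate diffusions on polygons under hyperbolicity assumptions. Like [14], these works follow a fixed initial condition. Hofbauer and Imhof [18] found Dirichlet stationary laws and an averaging principle for a class of one-population models. The inverse of our flow is a two-population analogue of that class. It is classical that a stationary law of the inverse flow gives an anticipating invariant measure [1].

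**Lyapunov exponents and dimension.** Noise-induced chaos near conservative flows is understood quantitatively for several systems foliated by periodic orbits [5, 6, 11, 20]. Bedrossian, Blumenthal and Punshon-Smith [8] treat quadratic systems in any dimension, using projective hypoellipticity and a scaling identity. We use their Fisher information identity, which is related to [4], and their strategy of contradiction in the zero-noise limit. Our vector field has no scaling symmetry, and we obtain the contradiction from convexity of the cross entropy and boundedness of the Shannon entropy.

The number $d-\kappa/\lambda$ is the Kaplan–Yorke dimension of the inverse flow. Ledrappier and Young [21] established this formula on compact manifolds under nondegeneracy hypotheses. We give a direct proof in our setting, borrowing negative moments of the two-point motion from [7], the energy estimate from [15], and the truncated second moment from [9]. The dimension of a different exceptional set, the linearly escaping points of a periodic incompressible stochastic flow, is studied in [12]. To our knowledge, the persistent orbits of the replicator flow have not been considered before.

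## 3. Shear in deterministic replicator dynamics

### 3.1 Model

Let $A\in\mathbb R^{n\times m}$ be the first player's payoff matrix. Let $\mathcal D$ be the set of fully mixed profiles $z=(x,y)$, of dimension $d=n+m-2$. Let $E=E_1\oplus E_2\subset\mathbb R^n\oplus\mathbb R^m$ consist of the vectors $v=(v^1,v^2)$ with zero sum in each block, and let $P$ be the orthogonal projection onto $E$.

We identify $\mathcal D$ with $E$ through $\zeta=P\log z$. The inverse $z(\zeta)$ is the softmax map in each block. For $\bar z$ in the affine hull of $\mathcal D$, the cross entropy $V(\zeta)=-\sum_k\bar z_k\log z_k(\zeta)$ has gradient $z(\zeta)-\bar z$. Its Hessian $H$ is given by
$$\langle H(\zeta)v,v\rangle=\sum_{i<j}x_ix_j(v^1_i-v^1_j)^2+\sum_{i<j}y_iy_j(v^2_i-v^2_j)^2 .$$
Thus $0<H\le1$, all derivatives of $H$ are bounded, and
$$e^{-4|v|}H(\zeta)\le H(\zeta+v)\le e^{4|v|}H(\zeta).\tag{3.1}$$

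Define the skew operator $Mv=P(Av^2,-A^\top v^1)$ on $E$. Call the game *completely mixed* if $n,m\ge2$ and it has a unique Nash equilibrium $z_0$, which lies in $\mathcal D$. Then $M$ is invertible, since its kernel would give a segment of equilibria. With $V_0$ the cross entropy for $z_0$, the replicator equation takes the Hamiltonian form [17]
$$\dot\zeta=\Xi(\zeta):=M\nabla V_0(\zeta).$$
Its flow $\psi_t$ preserves $V_0$, volume, and the symplectic form $\langle M^{-1}u,v\rangle$.

### 3.2 Every completely mixed game has shear

**Lemma 3.1.** *In a completely mixed game, let $K=\{V_0\le R\}$ with $R>\min V_0+\log(nm)$. Then*
$$\liminf_{T\to\infty}\frac1T\int_K\|D\psi_T\|\,d\zeta>0 .$$

*Proof.* Put $g=\langle\zeta,\nabla V_0\rangle-2V_0=\sum_kz_k\log z_k-V_0$, and $g_T=T^{-1}\int_0^Tg\circ\psi_t\,dt$. Since $V_0$ is conserved,
$$-\log(nm)\le g_T+V_0\le0.\tag{3.2}$$
For $\zeta_t=\psi_t\zeta$ and $v_t=D\psi_t(\zeta)v$ we have
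$$\tfrac{d}{dt}\langle M^{-1}\zeta_t,v_t\rangle=\langle\nabla V_0(\zeta_t)-H(\zeta_t)\zeta_t,v_t\rangle=-\langle\nabla g(\zeta_t),v_t\rangle .$$
Hence $|\nabla g_T|\le C(1+\|D\psi_T\|)/T$ on the compact, convex, invariant set $K$. If the lemma failed, Poincaré's inequality would make $g_T$ converge to a constant in $L^1(K)$ along a sequence. By (3.2), $V_0$ would then oscillate by at most $\log(nm)$ on $K$, contrary to the choice of $R$. ∎

## 4. The stochastic flow and its persistent orbits

For positive intensities $\sigma_i,\eta_j$ and independent Brownian motions $W,\tilde W$, the payoff-noise model of [14] is
$$\begin{aligned}dX&=(\operatorname{diag}X-XX^\top)\big(AY\,dt+\operatorname{diag}(\sigma)\,dW\big),\\ dY&=(\operatorname{diag}Y-YY^\top)\big(-A^\top X\,dt+\operatorname{diag}(\eta)\,d\tilde W\big).\end{aligned}\tag{4.1}$$
Let $\Gamma=P\operatorname{diag}(\sigma_i^2,\eta_j^2)|_E$, $\gamma_0=\min_{i,j}\{\sigma_i^2,\eta_j^2\}$ and $L=\|M+\Gamma\|$. Since $\Gamma\ge\gamma_0$, the operator $M+\Gamma$ is invertible. So there is a unique $\bar z=(\bar p,\bar q)$ with $\sum\bar p_i=\sum\bar q_j=1$ such that
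$$(A\bar q)_i+\sigma_i^2(\bar p_i-\tfrac12)\quad\text{and}\quad-(A^\top\bar p)_j+\eta_j^2(\bar q_j-\tfrac12)$$
are independent of $i$ and of $j$, respectively. We call $\bar z$ the *noisy equilibrium*; its coordinates may be negative. From now on $V$ is its cross entropy. By Itô's formula, (4.1) becomes
$$d\zeta=(M+\Gamma)\nabla V(\zeta)\,dt+d\omega,\tag{4.2}$$
where $\omega$ is a Brownian motion in $E$ with covariance $\Gamma$.

### 4.1 Some notions from random dynamical systems

Let $\Omega$ be the set of continuous paths with $\omega_0=0$ and $\omega_t=o(t)$. It carries the law $\mathbb P$ of the noise, the filtration $\mathcal F_t$, and the shifts $\theta_t\omega=\omega_{t+\cdot}-\omega_t$. For every $\omega$, equation (4.2) defines diffeomorphisms $\varphi_t=\varphi_t(\omega)$ of $E$. Their derivatives solve $\dot v=(M+\Gamma)H(\zeta_t)v$, so
$$\|(D\varphi_t)^{\pm1}\|\le e^{Lt},\qquad\log\det D\varphi_t(\zeta)=\int_0^t\operatorname{tr}(\Gamma H(\zeta_s))\,ds\ge0.\tag{4.3}$$
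For fixed $t$, the second derivatives of $\varphi_t$ are bounded uniformly in $(\omega,\zeta)$.

An *invariant measure of the flow* is a probability on $\Omega\times E$ with first marginal $\mathbb P$ that is invariant under $\Theta_t(\omega,\zeta)=(\theta_t\omega,\varphi_t\zeta)$. Stationary distributions, as studied in [14], correspond to invariant measures of product form.

A point $\zeta$ is *persistent* for $\omega$ if for every $\delta>0$ there is a compact $K\subset E$ with
$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbf 1_K(\varphi_s\zeta)\,ds\ge1-\delta .$$
We write $\mathcal P(\omega)$ for the set of persistent points and $\dim$ for Hausdorff dimension. A measure *has dimension* $a$ if it is carried by a set of dimension $a$ and vanishes on all sets of smaller dimension.

### 4.2 An invariant measure in the interior

Suppose that $\bar z\in\mathcal D$. Let $\rho$ denote both the probability density on $E$ proportional to $e^{-2V}$ and the corresponding measure. Since $d\zeta\propto dz/\prod_kz_k$, this is the law $\mathrm{Dir}(2\bar p)\otimes\mathrm{Dir}(2\bar q)$ on $\mathcal D$.

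**Lemma 4.1.** *There is a mixing invariant measure $Q=\mathbb P(d\omega)\mu_\omega(d\zeta)$ with second marginal $\rho$. It satisfies*
$$\mathbb E[\mu_\omega\mid\mathcal F_t]=(\varphi_t^{-1})_*\rho=\rho(\varphi_t\zeta)\det D\varphi_t(\zeta)\,d\zeta.\tag{4.4}$$
*Under $Q$, the orbit $\zeta_t=\varphi_t\zeta$ has the law of the stationary solution of*
$$d\zeta=(M-\Gamma)\nabla V(\zeta)\,dt+dB,\tag{4.5}$$
*where $B$ is a Brownian motion with covariance $\Gamma$.*

*Proof.* The gradient part of (4.5) is reversible for $\rho$, and the flow of $M\nabla V$ preserves $\rho$. So (4.5) has a stationary solution with law $\rho$, which is mixing by ellipticity. Define
$$\omega_t=B_t-2\int_0^t\Gamma\nabla V(\zeta_s)\,ds,$$
so that $\zeta_t$ solves (4.2). Let $Q$ be the law of $(\omega,\zeta_0)$. By Girsanov's theorem, its density with respect to $\mathbb P\otimes\rho$ up to time $t$ is
$$m_t=\exp\Big(-2\int_0^t\langle\nabla V,d\omega\rangle-2\int_0^t\langle\Gamma\nabla V,\nabla V\rangle\,ds\Big).$$
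Since $M$ is skew, Itô's formula for (4.2) gives
$$dV=\langle\Gamma\nabla V,\nabla V\rangle\,dt+\tfrac12\operatorname{tr}(\Gamma H)\,dt+\langle\nabla V,d\omega\rangle .$$
Together with (4.3), this yields $m_t=\rho(\varphi_t\zeta)\det D\varphi_t(\zeta)/\rho(\zeta)$. In particular $\int m_t\,d\rho=1$. So $\omega$ has law $\mathbb P$ under $Q$, and (4.4) holds. Finally, $\Theta_t$ corresponds to shifting the stationary path. ∎

By the ergodic theorems of Kingman and Birkhoff, the limits
$$\lambda=\lim_{t\to\infty}\tfrac1t\log\|D\varphi_t\|,\qquad\kappa=\lim_{t\to\infty}\tfrac1t\log\det D\varphi_t$$
exist and are constant $Q$-almost surely. The second moments of the Dirichlet law give
$$\kappa=\frac23\Big(\sum_i\sigma_i^2\bar p_i(1-\bar p_i)+\sum_j\eta_j^2\bar q_j(1-\bar q_j)\Big).\tag{4.6}$$

### 4.3 The size of the persistent set

Write $\operatorname{osc}A=\max_{i,j,k,l}|A_{ik}-A_{il}-A_{jk}+A_{jl}|$.

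**Theorem 4.2 (Persistent orbits).** *Consider model (4.1).*

**(a)** *Along every persistent orbit, the time average of $(X,Y)$ converges to $\bar z$. Every invariant measure of the flow in $\mathcal D$ is carried by persistent points. If $\bar z\notin\mathcal D$, then $\mathcal P(\omega)$ is empty for all $\omega$.*

**(b)** *If $\bar z\in\mathcal D$, then almost surely $\mathcal P(\omega)\neq\emptyset$ and $\dim\mathcal P(\omega)\le d-\gamma_0/L$.*

**(c)** *(Strong noise.) Suppose that $\bar z\in\mathcal D$ and*
$$\operatorname{osc}A\cdot\sigma_{\max}\eta_{\max}\sum_i\sigma_i^{-2}\sum_j\eta_j^{-2}<8.\tag{4.7}$$
*Then $\mathcal P(\omega)$ is almost surely a single point, with law $\mathrm{Dir}(2\bar p)\otimes\mathrm{Dir}(2\bar q)$. All other orbits approach the boundary exponentially fast, and $Q$ is the only invariant measure in $\mathcal D$.*

**(d)** *If $\bar z\in\mathcal D$ and $\lambda>\kappa$, then almost surely $\mu_\omega$ has dimension $d-\kappa/\lambda$.*

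**(e)** *(Weak noise.) Let the game be completely mixed, and replace $(\sigma,\eta)$ by $\sqrt\varepsilon\,(\sigma,\eta)$. Then $\bar z\to z_0$ and $\kappa/\lambda\to0$ as $\varepsilon\to0$. Consequently, for each $a<d$ and each sufficiently small $\varepsilon$, almost surely*
$$a<\dim\mathcal P(\omega)<d .$$

*Proof.* **1. Time averages.** Let $\zeta$ be persistent, and let $K$ correspond to $\delta$. For large $t$, the orbit visits $K$ during $[(1-2\delta)t,t]$. The drift is bounded and $\omega_t=o(t)$, so $\limsup|\zeta_t|/t\le C\delta$. Thus $\zeta_t=o(t)$, and
$$\frac1t\int_0^tz(\zeta_s)\,ds-\bar z=(M+\Gamma)^{-1}\frac{\zeta_t-\zeta-\omega_t}{t}\longrightarrow0 .$$
The orbit spends a positive fraction of its time in a compact subset of $\mathcal D$, so $\bar z\in\mathcal D$. Birkhoff's theorem, applied to an exhausting sequence of compact sets, shows that invariant measures are carried by persistent points. This proves (a). With Lemma 4.1 it gives $\mu_\omega(\mathcal P(\omega))=1$ almost surely when $\bar z\in\mathcal D$.

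**2. Strong noise.** We construct a polyhedral norm in which orbits never approach each other, a device familiar from the Skorokhod problem [13]. Put $a_i=\sigma_i^{-2}$ and write $w(S)=\sum_{i\in S}w_i$. On $E_1$ define
$$|w|_1=\max_{\emptyset\ne S\subsetneq[n]}\frac{w(S)}{a(S)\,a(S^c)},$$
and define $|\cdot|_2$ on $E_2$ with the weights $\eta_j^{-2}$. Let $S$ attain the maximum, and let $i\in S$, $j\notin S$. Comparison with $S\setminus\{i\}$ and $S\cup\{j\}$ gives
$$w_i\ge|w|_1\,a_i\big(a(S^c)-a(S)+a_i\big),\qquad w_j\le|w|_1\,a_j\big(a(S^c)-a(S)-a_j\big).$$
Hence $\sigma_i^2w_i-\sigma_j^2w_j\ge2\sigma_{\max}^{-2}|w|_1$. For $u\in E_2$ we also have
$$|(Au)_i-(Au)_j|\le\operatorname{osc}A\sum_ku_k^+\le\tfrac14\operatorname{osc}A\,\Big(\sum_k\eta_k^{-2}\Big)^2|u|_2 .$$
The same estimates hold with the players exchanged. By (4.7) we can choose $\beta>0$ with
$$\operatorname{osc}A\,\Big(\sigma_{\max}\sum_j\eta_j^{-2}\Big)^2<8\beta,\qquad\beta\operatorname{osc}A\,\Big(\eta_{\max}\sum_i\sigma_i^{-2}\Big)^2<8 .$$
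Set $\|w\|_*=\max(|w^1|_1,\beta|w^2|_2)$ and $v=(M+\Gamma)w$. There is then $c>0$ such that, whenever a set $S$ of either player attains $\|w\|_*$,
$$v_i-v_j\ge c\|w\|_*\quad\text{for all that player's strategies }i\in S,\ j\notin S.\tag{4.8}$$

Let $\zeta_t$ be a persistent orbit and $\zeta_t+v_t$ any other orbit. Then $w_t=(M+\Gamma)^{-1}v_t$ satisfies $\dot w=z(\zeta_t+v_t)-z(\zeta_t)$. By (4.8), the odds of a maximizing set $S$ at $\zeta_t+v_t$ are at least $e^{c\|w_t\|_*}$ times its odds at $\zeta_t$. So $\|w_t\|_*$ is nondecreasing, and its derivative is bounded below by a positive constant while $\zeta_t$ lies in a fixed compact set.

Therefore $|v_t|$ grows linearly. Since $\zeta_t=o(t)$, the second orbit escapes at linear speed in $E$, that is, exponentially fast in $\mathcal D$. So $\mathcal P(\omega)$ has at most one point, and (c) follows from Step 1.

**3. Dimension and weak noise.** The upper bound in (b) and part (d) are proved in Appendix B. In (e), $\bar z\to z_0$ because $M$ is invertible, and $\kappa=O(\varepsilon)$ by (4.6). Appendix A deduces from Lemma 3.1 that $\lambda/\varepsilon\to\infty$. Now (b), (d) and $\mu_\omega(\mathcal P(\omega))=1$ give the last claim. ∎

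Each open face of $\overline{\mathcal D}$ is invariant, and (4.1) restricts there to the same model for a subgame. This yields statements about general games.

**Corollary 4.3.** *(i) Under (4.7), the flow on $\overline{\mathcal D}$ has exactly one ergodic invariant measure in each open face that contains its own noisy equilibrium, and no others. For equal and sufficiently large intensities, their number is $(2^n-1)(2^m-1)$.*

*(ii) Suppose the Nash equilibrium is unique and not pure. In its face, the dimension of the persistent set tends to the dimension of the face as $\varepsilon\to0$. The same holds for a unique, non-pure anti-equilibrium in the sense of [14], that is, an equilibrium of $-A$.*

*Proof.* Condition (4.7) passes to subgames, and Steps 1 and 2 allow a player to have a single strategy. For large equal intensities, the noisy equilibrium of each face is near its barycentre. This gives (i).

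By strict complementarity, strategies outside the support of a unique equilibrium are strictly worse. So the subgame on its support is completely mixed. A game is completely mixed if and only if its negative is. Apply Theorem 4.2(e). ∎

**Remark 4.4.**

(i) There is no conflict with [14], where only the $nm$ corners carry ergodic measures. The measure $Q$ anticipates the noise: the mutual information between $\zeta_0$ and $\omega|_{[0,t]}$ is $\mathbb E_Q\log m_t=\kappa t$.

(ii) Along $Q$-typical orbits, the time average of $X\otimes Y$ converges to $\bar p\otimes\bar q$. At this profile no deviation gains more than $\max(\sigma_{\max}^2,\eta_{\max}^2)$.

(iii) The Lyapunov exponents of $Q$ sum to $\kappa$. In case (e) they therefore take both signs, so $\mu_\omega$ lives on a random saddle.

## 5. Examples

### 5.1 Matching Pennies

Take $A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ and all four intensities equal to $s/\sqrt2$. This is the system
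$$\begin{aligned}dX_1&=2X_1(1-X_1)(2Y_1-1)\,dt+sX_1(1-X_1)\,dW,\\ dY_1&=2Y_1(1-Y_1)(1-2X_1)\,dt+sY_1(1-Y_1)\,d\tilde W\end{aligned}$$
simulated in [14]. Here $\bar z$ is the Nash equilibrium, $\kappa=s^2/3$, and $\rho$ is the uniform law on the square.

Condition (4.7) reads $s>2$, which is the threshold in [14] above which the corners attract along both of their edges. For $s>2$, exactly one initial condition persists, and it is uniformly distributed. For small $s$ we obtain a rate, proved in Appendix A.4.

**Proposition 5.1.** *There is a constant $C$ such that, for each small $s>0$, almost surely*
$$2-Cs^{4/3}\le\dim\mathcal P(\omega)\le2-\frac{s^2}{\sqrt{16+s^4}} .$$

### 5.2 A game with a dominated strategy

Add the row $(-2,-2)$, as in [14], and let all intensities equal $\sigma$. Then $\bar q=(\frac12,\frac12)$ and $\bar p=(a,a,1-2a)$ with $a=(1-2/\sigma^2)/3$.

For $\sigma^2\le2$ no interior orbit persists, and the face $x_3=0$ behaves as in Section 5.1. At $\sigma^2=2$ the noisy equilibrium enters the strategy space through the anti-equilibrium $((0,0,1),(\frac12,\frac12))$. For $\sigma^2>2$ persistent interior orbits exist, and each of them plays the dominated strategy more often than any other.

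## 6. Conclusion

The mixed equilibrium disappears from the stationary distributions of (4.1) but survives in its flow. It becomes one random point under strong noise and a random set of nearly full dimension under weak noise. We have not located the transition between these regimes, nor decided whether $\dim\mathcal P(\omega)$ equals $d-\kappa/\lambda$. Our construction also uses the specific noise in (4.1), and does not cover the general diffusion matrices of [14].

## Appendix A. The Lyapunov exponent for weak noise

Here the game is completely mixed, the covariance is $\varepsilon\Gamma$, and $\varepsilon$ is small enough that $\bar z\in\mathcal D$. Constants do not depend on $\varepsilon$. We show that a bound $\lambda=O(\varepsilon)$ would make $\|D\psi_T\|$ bounded in $L^1$, against Lemma 3.1.

### A.1 Fisher information

Let $\mathbb F$ be the manifold of complete flags $f=(f_1\subset\dots\subset f_d)$ in $E$, with a rotation-invariant metric and normalized volume $df$. A matrix $B$ induces a vector field $B^\sharp$ on $\mathbb F$. Let $\mathcal L$ be the generator of (4.5), and put $B(\zeta)=(M+\varepsilon\Gamma)H(\zeta)$.

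**Lemma A.1.** *For some $\delta\in(0,\varepsilon]$, the generator $\mathcal L+B^\sharp+\delta\Delta_{\mathbb F}$ has a stationary law $\nu^\varepsilon=h\,d\rho\,df$ with $\int h\,df=1$ and*
$$\int|\nabla_\zeta h|\,d\rho\,df\le C(1+\lambda/\varepsilon)^{1/2}.$$

*Proof.* For each $\delta>0$, time averaging gives a stationary law with marginal $\rho$. Its density $h$ solves a uniformly elliptic equation whose coefficients are bounded with all their derivatives. Since $\int h\,df=1$, the Harnack and Schauder estimates show that $h$, $1/h$ and the derivatives of $h$ are bounded, for fixed $\varepsilon$ and $\delta$. We may therefore multiply the equation by $\log h$ and integrate, as in [8]:
$$\int\Big(\frac\varepsilon2\frac{\langle\Gamma\nabla_\zeta h,\nabla_\zeta h\rangle}{h}+\delta\frac{|\nabla_fh|^2}{h}\Big)d\rho\,df=-\int h\operatorname{div}B^\sharp\,d\rho\,df.\tag{A.1}$$

Let $\delta\to0$ along a sequence for which these laws converge. The limit is stationary for $\delta=0$. For every $t>0$, the right side of (A.1) thus converges to $-t^{-1}$ times the mean logarithmic Jacobian of $D\varphi_t$ acting on $\mathbb F$.

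The Jacobian of a matrix $g$ at a flag is $\prod_{i>j}r_i/r_j$, where the $r_i$ are the diagonal entries of the QR decomposition in an adapted orthonormal basis. They lie between the extreme singular values of $g$. If $\det g\ge1$, the Jacobian is therefore at least $\|g\|^{-d^3}$. Letting $t\to\infty$, the limit of the right side is at most $d^3\lambda$.

Choose $\delta\le\varepsilon$ so that (A.1) is at most $d^3\lambda+\varepsilon$, and apply the Cauchy–Schwarz inequality. ∎

### A.2 Two facts of symplectic linear algebra

**Lemma A.2** (Vergne [24]). *There is a Borel map from $\mathbb F$ to the Lagrangian subspaces of $E$ that commutes with all linear symplectic maps.*

*Proof.* Let $R_j$ be the radical of the symplectic form on $f_j$, and take $\sum_jR_j$. This space is isotropic, because $R_i\subset f_j$ for $i\le j$. The dimension of $R_j$ changes by $\pm1$ at each step, and $R_0=R_d=0$, so it increases $d/2$ times. At those steps $R_j\not\subset f_{j-1}$, because $R_j\cap f_{j-1}\subset R_{j-1}$. So the sum has dimension at least $d/2$. ∎

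For a probability $\nu$ on flags or on Lagrangian subspaces, put
$$N(H,\nu)=\sup_{s>0}\,s^{-1}\big\|(e^{sMH})_*\nu-\nu\big\|_{TV}.$$

**Lemma A.3.** *Let $H,H'$ be symmetric with $0<c_1\le H,H'\le c_2$. Let $g$ be symplectic, and let $\nu$ be a probability on Lagrangian subspaces. Then, with $C=C(M,c_1,c_2)$,*
$$\|g\|^2\le C\,\big(1+N(H,\nu)\big)\big(1+N(H',g_*\nu)\big).$$

*Proof.* After a linear change of coordinates, which changes only the constants, $E=\mathbb C^{d/2}$ and $M$ is multiplication by $i$. We use the monotonicity behind the Sturm theorems [2].

A dense set of Lagrangian subspaces are graphs $\{u+iSu:u\in\mathbb R^{d/2}\}$ with $S$ real symmetric. Under $e^{sMH}$, the form $\dot S$ is the restriction of $H$ to the graph. Hence
$$c_1(1+S^2)\le\dot S\le c_2(1+S^2).$$
The unitary matrix $U=(1+iS)(1-iS)^{-1}$ extends analytically to all Lagrangian subspaces, and
$$(2i)^{-1}U^{-1}\dot U=(1+iS)^{-1}\dot S\,(1-iS)^{-1}$$
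lies between $c_1$ and $c_2$. So the eigenvalues $e^{2i\vartheta_j}$ of $U$ satisfy $c_1\le\dot\vartheta_j\le c_2$. The subspace is a graph unless some $\vartheta_j\equiv\pi/2 \pmod\pi$, and the eigenvalues of $S$ are $\tan\vartheta_j$.

Consequently, during $0\le s\le1$, each orbit fails to be a graph a bounded number of times, and $\dot S_{11}\ge c_1$ in between. It spends time at most $C_1/R$ outside $\{\|S\|\le R\}$, and time at most $C_1r$ in $\{|S_{11}|\le r\}$.

Write $N=N(H,\nu)$, which we may assume finite. If every orbit spends time at most $\alpha$ in a set $Z$ during $[0,1]$, then averaging $\nu(Z)\le(e^{sMH})_*\nu(Z)+Ns$ over $0\le s\le1/(8+8N)$ gives
$$\nu(Z)\le8\alpha(1+N)+\tfrac18.\tag{A.2}$$
Thus $\nu(\|S\|\le R)\ge\frac34$ for $R=64C_1(1+N)$.

By the symplectic singular value decomposition, we may absorb unitary factors into $H,H',\nu$ and assume $g=\operatorname{diag}(G,G^{-1})$, with $G$ diagonal and $G_{11}=\|g\|$. Then $g$ maps $S$ to $G^{-1}SG^{-1}$. So $g_*\nu(|S_{11}|\le R/\|g\|^2)\ge\frac34$. Applying (A.2) to $g_*\nu$ and $H'$ proves the claim. ∎

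### A.3 Proof that $\lambda/\varepsilon\to\infty$

Suppose that $\lambda\le C\varepsilon$ along a sequence $\varepsilon\to0$. Along a subsequence, $\nu^\varepsilon$ converges weakly to $\nu=\rho_0(d\zeta)\nu_\zeta(df)$, where $\rho_0\propto e^{-2V_0}$. For $F\in C_c^\infty(E\times\mathbb F)$,
$$\int\big(\Xi\cdot\nabla_\zeta F+(MH)^\sharp F\big)\,d\nu=0,\qquad\Big|\int\Xi\cdot\nabla_\zeta F\,d\nu\Big|\le C\sup|F|.\tag{A.3}$$
The first relation is the limit of stationarity. For the second, integrate by parts along $M\nabla V$, which preserves $\rho$, and use Lemma A.1 before passing to the limit.

The first relation shows that, for each $T$, $(D\psi_T(\zeta))_*\nu_\zeta=\nu_{\psi_T\zeta}$ almost everywhere. Both together give $|\int(MH)^\sharp F\,d\nu|\le C\sup|F|$. Applying this to $F(\zeta,e^{sMH(\zeta)}f)$ and integrating in $s$, we get
$$\int\big\|(e^{sMH(\zeta)})_*\nu_\zeta-\nu_\zeta\big\|_{TV}\,d\rho_0\le Cs .$$
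By the triangle inequality and lower semicontinuity, the difference quotients at $s=2^{-j}$ increase to $N(\zeta):=N(H(\zeta),\nu_\zeta)$. Hence $N\in L^1(\rho_0)$.

Pushing $\nu_\zeta$ forward by Lemma A.2 preserves equivariance and does not increase $N$. On the set $K$ of Lemma 3.1, $H$ is uniformly positive. Lemma A.3 and preservation of volume now give
$$\int_K\|D\psi_T\|\,d\zeta\le C\int_K(1+N)^{1/2}(1+N\circ\psi_T)^{1/2}d\zeta\le C\int_K(1+N)\,d\zeta<\infty,$$
uniformly in $T$. This contradicts Lemma 3.1. ∎

### A.4 Proof of Proposition 5.1

The upper bound is Theorem 4.2(b). For the lower bound put $\varepsilon=s^2$. By Theorem 4.2(d) it suffices to show $\lambda\ge c\varepsilon^{1/3}$, the order found for other planar systems in [5, 6, 11].

Here $V=V_0$. The orbits of $\Xi$ are closed, with bounded speed and lengths tending to infinity. So their frequency $\varpi(V)>0$ has $\varpi'<0$ on some compact annulus. There, choose an angle $\vartheta$ with $\Xi\cdot\nabla\vartheta=\varpi$ and a smooth nonzero cutoff $\chi(V)\ge0$. Parametrize tangent lines $\mathbb Rv$ by $r=dV(v)/d\vartheta(v)\in\mathbb R\cup\{\infty\}$. Along the linearized deterministic flow, $\frac d{dt}(1/r)=\varpi'$. Put $J=(1+\lambda/\varepsilon)^{1/2}$ and $k=C_0J$, with $C_0$ large.

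At $r=0$ we have $\Xi\cdot\nabla_\zeta r=\langle H\Xi,\Xi\rangle/\varpi>0$. Let $\Phi(r)$ be $\tanh(kr)$ times a fixed cutoff equal to one near $r=0$ and supported where this derivative stays positive. Integration by parts and Lemma A.1 give
$$ck\int_{|r|\le2/k}\chi\,d\nu^\varepsilon-C\le\int\chi\,\Xi\cdot\nabla_\zeta\Phi\,d\nu^\varepsilon\le CJ .$$
So $\int_{|r|\le2/k}\chi\,d\nu^\varepsilon\le C/C_0$.

Next let $F=-\chi\,\Psi(1/(kr))$ with $\Psi(u)=u/(1+u^2)$. Its first and second derivatives are $O(k)$ and $O(k^2)$. Its derivative along the linearized flow is $\chi|\varpi'|\Psi'(1/(kr))/k$. We have $|\Psi'|\le1$, and $\Psi'\ge\frac13$ on $[-\frac12,\frac12]$. So for large $C_0$ the $\nu^\varepsilon$-integral of this derivative is at least $c/k$.

By stationarity and one integration by parts in $\zeta$, the same integral is at most $C(\varepsilon kJ+\delta k^2)\le C\varepsilon k^2$. Thus $\varepsilon J^3\ge c$, which gives $\lambda\ge c\varepsilon^{1/3}$ for small $\varepsilon$. ∎

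## Appendix B. Dimension estimates

### B.1 Upper bounds

Fix $\omega$ and a bounded set $Z$. The image under $\varphi_t$ of the unit neighbourhood of $Z$ lies in a ball of radius $C(1+t)$. Suppose each point of $Z'\subset Z$ is the centre of a ball of radius $r\le1$ on which $\det D\varphi_t\ge J$. A maximal disjoint family of these balls shows that
$$Z'\text{ is covered by }C(1+t)^dJ^{-1}r^{-d}\text{ balls of radius }2r.\tag{B.1}$$

**The set $\mathcal P(\omega)$.** Put $\ell_t(\zeta)=\int_0^t\operatorname{tr}H(\varphi_s\zeta)\,ds$ and $Z_{j,k}=\{\zeta\in Z:k\le\ell_j(\zeta)<k+1\}$. For a persistent point $\ell_j$ grows linearly, so the point lies in infinitely many $Z_{j,k}$ with $j\le k^2$.

Fix $\beta\in(0,1)$ and let $r_k=\beta\exp(-e^{4\beta}L(k+1))$. By (3.1) and Gronwall's inequality, an orbit starting within $r_k$ of $\zeta\in Z_{j,k}$ stays within $\beta$ of the orbit of $\zeta$ up to time $j$. By (3.1) and (4.3), its Jacobian at time $j$ is at least $\exp(e^{-4\beta}\gamma_0k)$. The series
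$$\sum_kk^{2d+2}\exp(-e^{-4\beta}\gamma_0k)\,r_k^{a-d}$$
converges when $a>d-e^{-8\beta}\gamma_0/L$. By (B.1), $\mathcal P(\omega)\cap Z$ then has zero $a$-dimensional measure. Letting $\beta\to0$ completes (b).

**The measure $\mu_\omega$.** Fix $\gamma\in(0,\kappa)$, and $\tau$ with $\mathbb E_Q\log\|D\varphi_\tau\|<(\lambda+\gamma)\tau$. For $Q$-almost every $(\omega,\zeta)$ and all large $j$,
$$\prod_{i<j}\|D\varphi_\tau\|\circ\Theta_{i\tau}\le e^{(\lambda+\gamma)j\tau},\qquad\det D\varphi_{j\tau}\ge e^{(\kappa-\gamma)j\tau}.$$
Each factor of the product is at least one. Let $r_j=e^{-(\lambda+2\gamma)j\tau}$. By Taylor's formula and induction, for large $j$ an orbit starting within $r_j$ of such a $\zeta$ stays within $2e^{-\gamma j\tau}$ of its orbit at all times $i\tau\le j\tau$. Its Jacobian is then at least $\frac12e^{(\kappa-\gamma)j\tau}$.

By (B.1), $\mu_\omega$ is carried by a set of dimension at most $d-(\kappa-\gamma)/(\lambda+2\gamma)$. Let $\gamma\to0$.

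### B.2 Bounded densities

Assume $\lambda>\kappa$. Then $M\ne0$. Indeed, if $M=0$, then $\langle\Gamma^{-1}v_t,v_t\rangle$ is nondecreasing for tangent vectors, so no exponent is negative and $\lambda\le\kappa$.

**Lemma B.1.** *For $v\ne0$, the laws under $\mathbb P$ of*
$$\big(\varphi_1\zeta,\ D\varphi_1(\zeta)v\big)\qquad\text{and}\qquad\big(\varphi_1^{-1}\zeta,\ \varphi_1^{-1}(\zeta+v)-\varphi_1^{-1}\zeta\big)$$
*have densities that are bounded on each compact subset of $E\times(E\setminus\{0\})$, uniformly in $(\zeta,v)$.*

*Proof.* The map $\varphi_1^{-1}$ is the time-one map of (4.2) with the opposite drift and time-reversed noise. In both cases we thus have a diffusion with constant nondegenerate noise in $\zeta$ and with $\dot v=\pm(M+\Gamma)G(\zeta,v)$. Here $G=H(\zeta)v$ or $G=z(\zeta+v)-z(\zeta)$.

Let $\mathfrak g$ be the ideal generated by the noise fields in the Lie algebra generated by noise and drift. At each point it spans all $\zeta$-directions and the $v$-directions $(M+\Gamma)\partial_\zeta^\alpha G$, $|\alpha|\ge1$.

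Let $v^1\neq0$, and let $u\in E_1$ be orthogonal to all derivatives of $G$ in the first block of $\zeta$. These derivatives lie in $E_1$. By analyticity, $\langle u,G\rangle$ is constant in $x$. It extends continuously to the closed simplex and vanishes at the vertices. At the midpoint of the edge $ij$, it equals $u_i-u_j$ times a factor with the sign of $v^1_i-v^1_j$. So $u_i=u_j$ whenever $v^1_i\ne v^1_j$, which forces $u=0$.

Thus $\mathfrak g$ spans the $v$-directions $(M+\Gamma)E_1$ when $v^1\ne0$, and likewise $(M+\Gamma)E_2$ when $v^2\neq0$. It has full rank when both blocks are nonzero.

If $v^2=0$, then $\mathfrak g$ is not tangent to $\{v^2=0\}$, because $ME_1\ne0$. Its orbit therefore contains points of full rank. The rank of a Lie algebra of analytic vector fields is constant along its orbits [23]. The case $v^1=0$ is symmetric, so $\mathfrak g$ has full rank everywhere.

By Hörmander's theorem [19], every distributional solution of the forward Kolmogorov equation on $0<t<2$ is smooth. By the closed graph theorem, the values of an integrable solution on a compact set are bounded by a constant times its $L^1$ norm. For the law of the process this norm is $2$. ∎

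### B.3 The lower bound in Theorem 4.2(d)

**1. Good blocks.** Fix $q\in(\kappa/\lambda,1)$ and $\gamma\in(0,1)$ with $q(\lambda-\gamma)>\kappa+2\gamma$. Put $\Lambda=(2d+1)L+2$ and $\delta=\gamma/(4\Lambda)$. Take a closed ball $K$ with $\rho(K^c)<\delta/4$. For $\tau\ge1$, call $(\omega,\zeta)$ *good* if
$$\zeta,\ \varphi_1\zeta,\ \varphi_\tau\zeta\in K,\qquad\|D\varphi_\tau(\zeta)\|\ge e^{(\lambda-\gamma)\tau},\qquad\det D\varphi_\tau(\zeta)\le e^{(\kappa+\gamma)\tau},$$
and *bad* otherwise. For large $\tau$ we have $Q(\text{bad})<\delta$. We claim that, for all $\zeta$ and all unit vectors $u_0$,
$$\mathbb E\big[\mathbf 1_{\rm good}\det D\varphi_\tau(\zeta)\,|D\varphi_\tau(\zeta)u_0|^{-q}\big]\le Ce^{-q(\lambda-\gamma)\tau},\tag{B.2}$$
with $C$ independent of $\tau$.

The pair $(\xi,u)=(\varphi_1\zeta,D\varphi_1(\zeta)u_0)$ is independent of $\theta_1\omega$. By Lemma B.1, it has bounded density on $K\times\{e^{-L}\le|u|\le e^L\}$. Write $g(\xi)=D\varphi_{\tau-1}(\theta_1\omega)(\xi)$. On the good event $\|g(\xi)\|\ge e^{-L}e^{(\lambda-\gamma)\tau}$. Moreover, since $q<1$,
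$$\int_{|u|\le e^L}|gu|^{-q}du\le C\|g\|^{-q},\qquad\int\det g(\xi)\,\mathbf 1_K(\varphi_{\tau-1}(\theta_1\omega)\xi)\,d\xi=|K| .$$
Together with $\det D\varphi_1\le e^{dL}$, these give (B.2). Fix $\tau$ so large that also $4Ce^{(\kappa+2\gamma-q(\lambda-\gamma))\tau}\le\frac12$.

**2. A supermartingale.** Fix $\zeta\ne\zeta'$. In this step and the next, $\zeta_j,\zeta_j'$ denote their images at time $j\tau$. Let $N_j$ count the $i<j$ for which $\Theta_{i\tau}(\omega,\zeta)$ is bad, and define $N_j'$ likewise. With $w(v)=\max(1,|v|^{-q})$, put
$$J_j=\det D\varphi_{j\tau}(\zeta)\det D\varphi_{j\tau}(\zeta'),\qquad S_j=J_j\,w(\zeta_j-\zeta_j')\,e^{\gamma\tau j-\Lambda\tau(N_j+N'_j)} .$$
Let $T$ be the first $j$ with $\zeta_j,\zeta'_j\in K$ and $|\zeta_j-\zeta_j'|\ge r$. We show that, for small $r>0$, $S_{j\wedge T}$ is a $\mathbb P$-supermartingale. By the Markov property it suffices to treat the first step, with $T>0$.

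If either point is bad, (4.3) gives $S_1/S_0\le e^{-\tau}\le\frac12$. If both are good, then $|\zeta-\zeta'|<r$. For $r$ small in terms of $\tau$, the uniform bound on second derivatives gives
$$S_1/S_0\le4e^{(\kappa+2\gamma)\tau}\det D\varphi_\tau(\zeta)\,|D\varphi_\tau(\zeta)u_0|^{-q},\qquad u_0=\frac{\zeta'-\zeta}{|\zeta'-\zeta|}.$$
By (B.2), this case contributes at most $\frac12$ to $\mathbb E[S_1/S_0]$.

**3. Energy.** Fix $k\in\mathbb N$. Let $G_j=\{(\omega,\zeta):N_i\le2\delta i+k\text{ for all }i\le j\}$ and $G=\bigcap_jG_j$. By Birkhoff's theorem, $Q(G)\to1$ as $k\to\infty$. The continuous function
$$R_j(\zeta,\zeta')=\mathbb E[J_j\,\rho(\zeta_j)\rho(\zeta_j')]$$
is the averaged density of the image of $\rho\otimes\rho$ under $\varphi_{j\tau}^{-1}\times\varphi_{j\tau}^{-1}$. By Lemma B.1, it is bounded on the set defining $T$, uniformly in $j\ge1$. Also $R_0$ is bounded everywhere. Conditioning at $i=j\wedge T$ and using $4\delta\Lambda=\gamma$, we obtain
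$$\mathbb E\big[\mathbf 1_{G_j}(\omega,\zeta)\mathbf 1_{G_j}(\omega,\zeta')\,J_j\,\rho(\zeta_j)\rho(\zeta_j')\big]\le Ce^{2\Lambda\tau k}\,\mathbb E S_i\le Ce^{2\Lambda\tau k}\,w(\zeta-\zeta').$$

By (4.4), the left side is the density of $\mathbb E[\mu^j\otimes\mu^j]$, where $\mu^j=\mathbb E[\mathbf 1_{G_j}\mu_\omega\mid\mathcal F_{j\tau}]$. So for $0<a<d-q$, the expected energies $\iint|\zeta-\zeta'|^{-a}d\mu^jd\mu^j$ over any open ball are bounded in $j$.

Now $\mu^j\ge\mathbb E[\mathbf 1_G\mu_\omega\mid\mathcal F_{j\tau}]$, and the latter measures converge weakly to $\mathbf 1_G\mu_\omega$ almost surely. By lower semicontinuity and Fatou's lemma, $\mathbf 1_G\mu_\omega$ has finite $a$-energy on every ball. It therefore vanishes on all sets of dimension less than $a$.

Finally let $k\to\infty$, $a\uparrow d-q$ and $q\downarrow\kappa/\lambda$ along sequences. Almost surely, $\mu_\omega$ vanishes on every set of dimension less than $d-\kappa/\lambda$. With Section B.1, this proves (d). ∎
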